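\documentclass[journal,12pt,draftclsnofoot,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,booktabs,cite}
\allowdisplaybreaks

\newcommand{\Ksf}{{\mathsf K}}
\newcommand{\Fsf}{{\mathsf F}}
\newcommand{\Lsf}{{\mathsf L}}
\newcommand{\Msf}{{\mathsf M}}
\newcommand{\Rsf}{{\mathsf R}}
\newcommand{\qsf}{{\mathsf q}}
\newcommand{\dsf}{{\mathsf d}}
\newcommand{\Fq}{\mathbb{F}_{\qsf}}
\newcommand{\wv}{{\mathbf w}}
\newcommand{\vv}{{\mathbf v}}
\newcommand{\fv}{{\mathbf f}}
\newcommand{\av}{{\mathbf a}}
\newcommand{\bv}{{\mathbf b}}
\newcommand{\Ac}{{\mathcal A}}
\newcommand{\Dc}{{\mathcal D}}
\newcommand{\Gc}{{\mathcal G}}
\newcommand{\Nc}{{\mathcal N}}
\newcommand{\Pc}{{\mathcal P}}
\newcommand{\Sc}{{\mathcal S}}
\newcommand{\Uc}{{\mathcal U}}
\newcommand{\Wc}{{\mathcal W}}
\newcommand{\E}{\mathbb{E}}
\DeclareMathOperator{\ev}{ev}
\DeclareMathOperator{\lift}{lift}
\DeclareMathOperator{\corr}{corr}

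\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{rem}{Remark}
\newtheorem{example}{Example}

\begin{document}

\title{Cache-aided General Polynomial Function Retrieval over Large Fields: A Load Independent of the Number of Users}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Coded caching delivers files with a load that stays bounded as the number of users grows. This paper shows that, over large fields, the same holds when every user requests arbitrary polynomials of degree at most $\dsf$ in all the symbols of the library. If each cache holds a fraction $\mu$ of the library, then $\dsf/\mu$ times the size of one demand suffices, up to an overhead that vanishes as the field and the library grow.
We prove converse bounds in two settings: for $\dsf=2$ with no restriction on the scheme, and for every $\dsf$ when the placement is linear over the prime field and the delivery is unrestricted. In both settings, for $\mu=1/n$, the optimal load tends to exactly $\dsf(n-1)+1$ demand sizes as the number of users grows and the demands become small relative to the library. For every other $\mu$ the same regime is determined to within half a demand size. For $\dsf\geq 2$ and all parameters, the scheme is within a factor $\max\{4,\dsf+1/2\}$ of the best unrestricted scheme.
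\end{abstract}

\begin{IEEEkeywords}
Coded caching; polynomial function retrieval; coded cache placement; converse bounds
\end{IEEEkeywords}

\section{Introduction}
\label{sec:intro}

In the caching system of Maddah-Ali and Niesen (MAN)~\cite{MAN}, a server reaches $\Ksf$ users over a shared link. Each user stores a fraction $\mu$ of the library before the demands are known, and later requests one file. Without coding, the traffic grows with $\Ksf$ until everything uncached has been sent. The MAN scheme sends at most $1/\mu$ files, however large $\Ksf$ is. The optimal load for file retrieval is now known to within a factor of $2$~\cite{YMA2}.

Often a user needs the result of a computation on the library, such as a weighted average, a covariance or a gradient. Motivated by linear and polynomial queries, Wan, Sun, Ji, Tuninetti and Caire asked how much of the coded caching gain survives. They showed that none of it is lost for linear functions that act element-wise on the files~\cite{scalar}. In~\cite{general} they allowed each user to request arbitrary linear combinations of all library symbols, of total size a fraction $\lambda$ of the library. Their scheme improves on uncoded delivery, but for fixed $(\mu,\lambda)$ its load returns to the uncoded value $1-\mu$ once $\Ksf$ is large. They left better schemes and converse bounds open. The same authors studied one family of quadratic demands, the products of two library matrices, in~\cite{matrix}.

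Related work treats the side information as given. Yao and Jafar~\cite{YJ} proved that, for many users and almost all linear side information and linear demands over a large extension field, the broadcast cost is $\min\{1-\mu,\lambda/(\lambda+\mu)\}$ in our normalization. That result does not concern worst-case demands. It also does not transfer to polynomials by regarding the monomials as data: a linear cache determines only about a fraction $\mu^{\dsf}$ of the forms of degree $\dsf$, and these are far from generic. Graph-theoretic bounds for nonlinear demands with given side information appear in~\cite{Malak}.

In this paper we keep the model of~\cite{general} and let each user request \emph{arbitrary polynomials of degree at most $\dsf$} in all library symbols. Our contributions are the following.
\begin{itemize}
\item Over large fields, we construct a zero-error scheme whose worst-case normalized load approaches a value of at most $\dsf\lambda/\mu$, for any number of users. The price of nonlinearity is thus at most a factor $\dsf$.
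\item For quadratic demands we prove a converse bound for all schemes and all fields. At $\mu=1/n$ it shows that the optimal load is asymptotic to $(2n-1)\lambda$ as $\Ksf\to\infty$ and $\lambda\to0$.
\item For every degree we prove the corresponding value $(\dsf(n-1)+1)\lambda$ under \emph{additive} placement, that is, placement linear over the prime field. The delivery remains unrestricted.
\end{itemize}
In the last two settings and the same regime, the gap at any other $\mu$ is at most $\lambda/2$. For $\dsf\ge3$ and unrestricted placement we prove less, namely optimality within a factor $\max\{4,\dsf+1/2\}$.

Several tools are borrowed. Evaluating a polynomial on Reed--Solomon shares comes from secure computation~\cite{BGW} and Lagrange coded computing~\cite{LCC}. Monomial expansions come from interference alignment~\cite{CJ,real}, used over finite fields in~\cite{YJ,Sun}. Replacing the variables in such an expansion is the idea behind aligned network diagonalization~\cite{SA}. The converse uses the iterated Cauchy--Schwarz argument of~\cite{BNS}, a counting lemma of Katz and Tao~\cite{KT}, and the trace method in the manner of~\cite{KPI,GLY}. Its division of the users into $\dsf$ groups resembles the threshold for $\dsf$-multiplicative secret sharing~\cite{BIW}.

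\subsection*{Paper Organization}
Section~\ref{sec:system} defines the problem. Section~\ref{sec:main} states the results and explains the ideas. Section~\ref{sec:numerical} evaluates the bounds, and Section~\ref{sec:conclusion} lists what remains open. The proofs are in the Appendices.

\subsection*{Notation Convention}
System parameters are set in sans-serif, and vectors and matrices in bold. We write $[a:b]=\{a,\ldots,b\}$ and $[n]=[1:n]$. The field $\Fq$ has characteristic $p$, and $\chi$ is a fixed nontrivial additive character of $\Fq$. A \emph{fiber} of a map is the preimage of one value. For a complex matrix $\mathbf H$, the conjugate transpose is $\mathbf H^*$ and the spectral norm is $\|\mathbf H\|$.

\section{System Model}
\label{sec:system}

A server holds a library $\wv\in\Fq^{\Fsf}$ and is connected to $\Ksf$ users by an error-free shared link. Let $\Pc_{\dsf}$ be the space of polynomials over $\Fq$ in $\Fsf$ variables with total degree at most $\dsf$, where $\dsf\geq1$.
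\begin{itemize}
\item In the \textbf{placement phase}, before the demands are known, user $k$ stores $Z_k=\phi_k(\wv)$, where $\phi_k:\Fq^{\Fsf}\to\Fq^{\Msf}$. The placement is \emph{additive} if $\phi_k(\wv+\wv')=\phi_k(\wv)+\phi_k(\wv')$ for all $k,\wv,\wv'$. This covers uncoded placements and those linear over $\Fq$ or any of its subfields.
\item In the \textbf{delivery phase}, user $k$ requests $\fv_k(\wv)\in\Fq^{\Lsf}$ for some $\fv_k\in\Pc_{\dsf}^{\Lsf}$. As in~\cite{general}, the demands $\fv=(\fv_1,\ldots,\fv_{\Ksf})$ are known to everyone at no cost. The server broadcasts $X=\psi(\fv,\wv)\in\Fq^{\Rsf}$, where $\psi$ is any function.
\end{itemize}

{\it Achievability:}
The load $\Rsf$ is achievable if there are $\phi_1,\ldots,\phi_{\Ksf},\psi$ such that $(\fv,Z_k,X)$ determines $\fv_k(\wv)$ for all $k$, $\fv$ and $\wv$.

{\it Optimal memory-load tradeoff for large libraries:}
Fix $\mu\in(0,1)$ and $\lambda\in(0,1]$, and let $\Msf=\lfloor\mu\Fsf\rfloor$ and $\Lsf=\lceil\lambda\Fsf\rceil$. With $\Rsf^\star(\Fsf,\qsf)$ the least achievable load, define
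\begin{align}
\rho^\star=\liminf_{\Fsf\to\infty}\ \min_{\qsf}\ \frac{\Rsf^\star(\Fsf,\qsf)}{\Fsf}.
\end{align}
As in~\cite{general}, the field may be chosen freely. The same quantity restricted to additive placements is denoted by $\rho^\star_{\rm add}$. Throughout we write
\begin{align}
\frac1\mu=r+\theta,\qquad r=\left\lceil\frac1\mu\right\rceil-1,\quad \theta\in(0,1].
\end{align}
Thus $r\geq1$ is the largest number of caches whose total size is less than the library.

\begin{rem}[Relationship to~\cite{general} and a baseline]\rm
\label{rem:baseline}
For $\dsf=1$ this is the problem of~\cite{general}, since constant terms are known to the users. The baseline of~\cite{general} works for every $\dsf$. The server either sends each demand separately, or gives all users the same uncoded cache and sends the rest of the library. Its normalized load is $\min\{\Ksf\lambda,1-\mu\}$.
\hfill$\square$
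\end{rem}

\section{Main Results}
\label{sec:main}

The first theorem, proved in Appendix~\ref{app:ach}, gives the load of our scheme.

\begin{thm}[Achievability]
\label{thm:ach}
For all $\Ksf,\dsf,\mu,\lambda$,
\begin{align}
\rho^\star\le\rho^\star_{\rm add}\le\rho_{\rm ach}:=\min\left\{\Ksf\lambda,\ 1-\mu,\ \lambda\inf_{m/n\le\mu}\frac{\dsf(n-1)+1}{m}\right\},
\label{eq:ach}
\end{align}
where $m,n$ are positive integers. In particular, $\rho_{\rm ach}\le\lambda\min\{\dsf r+1,\ \dsf/\mu\}$. Moreover, for each $\varepsilon>0$, every sufficiently large prime power $\qsf$ satisfies $\limsup_{\Fsf\to\infty}\Rsf^\star(\Fsf,\qsf)/\Fsf\le\rho_{\rm ach}+\varepsilon$.
\hfill$\square$
\end{thm}

The converse covers two settings. In each we name the optimal load $\rho$ and a constant $c$:
\begin{itemize}
\item[(Q)] $\dsf=2$ and unrestricted placement, with $\rho=\rho^\star$ and $c=1/2$;
\item[(A)] any $\dsf\geq1$ and additive placement, with $\rho=\rho^\star_{\rm add}$ and $c=2^{-\dsf}$.
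\end{itemize}
The delivery and the decoders are unrestricted in both. The proof is in Appendix~\ref{app:conv}.

\begin{thm}[Converse]
\label{thm:conv}
In settings (Q) and (A), for every $g\in[r]$,
\begin{align}
\rho\ge\min\left\{\Ksf\lambda,\ \dsf g\lambda,\ c(1-g\mu)\right\}.
\label{eq:conv1}
\end{align}
Furthermore, for every integer $j\ge2$ with $j(1-\theta)<1$ and $\Ksf\ge j(\dsf r+1)-1$,
\begin{align}
\rho\ge\min\left\{\left(\dsf r+1-\frac1j\right)\lambda,\ \frac{c\mu\,(1-j(1-\theta))}{2j}\right\}.
\label{eq:conv2}
\end{align}
\hfill$\square$
\end{thm}

Appendix~\ref{app:opt} combines the two theorems as follows.

\begin{thm}[Optimality]
\label{thm:opt}
Fix $\dsf$. Items 1--3 hold in settings (Q) and (A).
\begin{enumerate}
\item If $\mu=1/n$ for an integer $n\ge2$, then
\begin{align}
\lim_{\Ksf\to\infty,\ \lambda\to0}\ \frac{\rho}{\lambda}=\dsf(n-1)+1,
\end{align}
with no condition on the relative speed of the two limits.
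\item For every $\mu$ there is $\lambda_0=\lambda_0(\mu,\dsf)>0$ with the following property. For $\lambda\le\lambda_0$ and all $\Ksf$,
\begin{align}
\min\{\Ksf,\dsf r\}\,\lambda\le\rho\le\min\{\Ksf,\dsf r+1\}\,\lambda,
\label{eq:within one}
\end{align}
and $\rho_{\rm ach}-\rho\le\lambda/2$ whenever $\Ksf\ge2\dsf r+1$.
\item If $\mu\to0$ and $\lambda/\mu\to0$, then $\rho=(1-o(1))\,\lambda\min\{\Ksf,\dsf/\mu\}$, uniformly in $\Ksf$.
\item For $\dsf\ge2$ and all $\Ksf,\mu,\lambda$, the unrestricted optimum satisfies $\rho_{\rm ach}\le\max\{4,\dsf+1/2\}\,\rho^\star$.
\end{enumerate}
\hfill$\square$
\end{thm}

The proofs rest on four ingredients.
\begin{enumerate}
\item {\it A curve through the library.} We cut each field symbol into $n$ parts, which become the coefficients of a curve $\wv(z)$ of degree at most $n-1$ with $\wv(z_0)=\wv$. The parts are chosen so that the point $\wv(z_k)$ stored by user $k$ occupies only about $1/n$ of the library size. On this curve each demanded polynomial has $\dsf(n-1)+1$ coefficients, and user $k$ can evaluate it at $z_k$.
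\item {\it Exchanging evaluation points.} For each $k$, the server applies to the coefficients of user $k$ an operation that exchanges $z_0$ and $z_k$. It then adds the results over all users. When user $k$ evaluates the sum at $z_k$, its own polynomial is evaluated at $z_0$, while the others are evaluated at $z_k$ and can be cancelled.
\item {\it Groups of users.} For the converse we take $\dsf$ groups of $r$ users. No group knows the whole library. We show that a random polynomial of degree $\dsf$ is nearly uncorrelated with every sum of $\dsf$ functions, each computed from the caches of one group. The demands of all $\dsf r$ users must then be paid for separately.
\item {\it Chains of libraries.} To gain the last unit in $\dsf r+1$, we consider $j$ libraries that produce the same broadcast, where consecutive libraries give one further user the same cache. Then $j$ broadcasts must pay for $j\dsf r+j-1$ demands.
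\end{enumerate}

\begin{rem}[Coded placement is necessary]\rm
Consider an uncoded placement and suppose $u=\lfloor(1-\mu)\Ksf\rfloor\geq1$. On average a symbol is missing from at least $u$ caches, so at least $\Fsf/\Ksf$ symbols are each missing from at least $u$ caches. Hence some $u$ users jointly miss at least $\Fsf/(\Ksf2^{\Ksf})$ symbols. Apply Lemma~\ref{lem:test} in Appendix~\ref{app:conv} with $j=1$ and these users as the only nonempty group. It shows that the normalized load is at least $u\lambda$ once $\lambda$ is small in terms of $\Ksf$ and $\dsf$. Uncoded placement therefore loses an unbounded factor, whereas for file retrieval it loses a factor of about $2$ at most~\cite{YMA2}.
\hfill$\square$
\end{rem}

\begin{rem}[On additivity for $\dsf\ge3$]\rm
\label{rem:barrier}
Suppose that every $P\in\Pc_{\dsf}$ can be written as $P(\wv)=\sum_{k\in[s]}h_k^P(Z_k)$. For single demands $P_1,\ldots,P_s$, the symbols $x_k=\sum_{i\in[s]}h_k^{P_i}(Z_k)-P_k(\wv)$ add up to zero, so $s-1$ of them serve all $s$ users. Such a representation is a data structure that evaluates $P$ at any of $\qsf^{\Fsf}$ points with $s$ probes into $s\qsf^{\mu\Fsf}$ cells. Extending~\eqref{eq:conv1} to all placements would exclude it up to $s\approx\dsf/\mu$. The best general lower bounds we know in this regime reach only about $2/\mu$ probes~\cite{KPI,GLY}.
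\hfill$\square$
\end{rem}

The following example shows the scheme in its simplest case.

\begin{example}\rm
Let $\dsf=2$ and $\mu=1/2$, with $\Ksf$ arbitrary. Take a large even $B$, let $\Fq=\mathbb F_p(x)$ have degree $B^{\Ksf+1}$ over $\mathbb F_p$, and set $z_i=x^{B^i}$. The monomials $z_0^{e_0}\cdots z_{\Ksf}^{e_{\Ksf}}$ with exponents in $[0:B-1]$ form a basis of $\Fq$ over $\mathbb F_p$. Let $\sigma_k$ be the $\mathbb F_p$-linear map that swaps $e_0$ and $e_k$. In this example only, we ignore monomials with an exponent of at least $B-2$. They make up at most a fraction $2(\Ksf+1)/B$ of the basis, and Appendix~\ref{app:ach} accounts for them.

{\it Placement Phase.}
Write $\wv=\av+z_0\bv$, where $\av$ and $\bv$ contain only even powers of $z_0$. User $k$ stores $Z_k=\av+z_k\bv$. This also contains only even powers of $z_0$, so it has half the size of $\wv$.

{\it Delivery Phase.}
Take one demanded polynomial $P_k$ from each user, and expand
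\[
P_k(\av+z\bv)=G_{k,0}+G_{k,1}z+G_{k,2}z^2 .
\]
The server sends the three symbols $X_s=\sum_{k\in[\Ksf]}\sigma_k(G_{k,s})$, $s\in[0:2]$. We have $z_k\sigma_k(y)=\sigma_k(z_0y)$, and $z_k\sigma_i(y)=\sigma_i(z_ky)$ for $i\ne k$. Therefore
\[
X_0+z_kX_1+z_k^2X_2=\sigma_k\big(P_k(\wv)\big)+\sum_{i\ne k}\sigma_i\big(P_i(Z_k)\big).
\]
User $k$ subtracts the sum, which it knows, and applies $\sigma_k$ to obtain $P_k(\wv)$. The normalized load is $3\lambda$ for any $\Ksf$. By Theorem~\ref{thm:opt}, no scheme can replace $3$ by a smaller constant.
\hfill$\square$
\end{example}

\section{Numerical Evaluations}
\label{sec:numerical}

Table~\ref{tab:num} evaluates the bounds for $\dsf=2$, $\Ksf=1000$ and $\lambda=10^{-4}$. The entries are normalized loads divided by $\lambda$. Lower bounds are rounded down and upper bounds are rounded up. The converse row applies to all schemes over all fields, and the achievable row is approached over large fields.

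\begin{table}[ht]
\centering
\caption{Load in demand sizes for quadratic demands, $\Ksf=1000$ and $\lambda=10^{-4}$.}
\label{tab:num}
\begin{tabular}{lcccccccc}
\toprule
$\mu$ & $1/10$ & $1/5$ & $1/3$ & $2/5$ & $1/2$ & $3/5$ & $3/4$ & $9/10$\\
\midrule
Baseline (Remark~\ref{rem:baseline}) & 1000 & 1000 & 1000 & 1000 & 1000 & 1000 & 1000 & 1000\\
Achievable (Theorem~\ref{thm:ach}) & 19 & 9 & 5 & 4.5 & 3 & 3 & 2.34 & 2.12\\
Converse (Theorem~\ref{thm:conv}) & 18.92 & 8.98 & 4.99 & 4 & 2.99 & 2.5 & 2 & 2\\
\bottomrule
\end{tabular}
\end{table}

The bounds nearly meet at $\mu=1/n$. The last columns show an effect absent from file retrieval: even caches that hold most of the library leave a load of at least two demand sizes.

\section{Conclusions}
\label{sec:conclusion}

Over large fields, arbitrary polynomial demands of bounded degree can be served with a load that does not grow with the number of users. For many users and small demands, the optimal load at $\mu=1/n$ tends to $\dsf(n-1)+1$ demand sizes. We proved this for all schemes when $\dsf=2$, and under additive placement for every $\dsf$.

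Three questions remain open. One is whether non-additive placements help when $\dsf\geq3$ (see Remark~\ref{rem:barrier}). Another is the exact load for other values of $\mu$ and for large demands. The last is the field size: our construction works with symbols of $\exp(O(\Ksf\log\Ksf))$ bits, independently of the library length, and we do not know how far this can be reduced.

\appendices

\section{Proof of Theorem~\ref{thm:ach}}
\label{app:ach}

The first two terms in~\eqref{eq:ach} come from Remark~\ref{rem:baseline}. For the third, fix $m,n$ with $m/n\le\mu$, fix $\epsilon>0$, and put
\[
\tau=\dsf(n-1)+1,\qquad J=\Ksf m,\qquad C=J+\tau+2.
\]
Each user acts as $m$ of the $J$ \emph{virtual users}. Choose a multiple $B$ of $n$ and a number $\delta>0$ with
\begin{align}
(1+\delta)(1+\tau/B)^{J+1}\le1+\epsilon,
\label{eq:B}
\end{align}
and let $E=B^{J+1}$.

\subsection{Expanding field elements}

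For $\Dc\subseteq\Fq$ containing $0$, let $\Dc_t$ be the set of sums of $t$ elements of $\Dc\cup(-\Dc)$.

\begin{lem}
\label{lem:digits}
For every sufficiently large prime power $\qsf=p^\nu$ there are $x\in\Fq$ and a set $\Dc\subseteq\Fq$ containing $0$ such that $|\Dc_C|^E\le\qsf^{1+\delta}$ and every element of $\Fq$ has the form $\sum_{e=0}^{E-1}a_ex^e$ with all $a_e\in\Dc$. If $\nu\ge E/\delta$, then $\Dc$ can be taken to be an additive subgroup.
\end{lem}

\begin{proof}
Suppose $\nu\ge E/\delta$. Write $\Fq=\mathbb F_p(y)$, let $b=\lceil\nu/E\rceil$ and $x=y^b$, and let $\Dc$ be the $\mathbb F_p$-span of $1,y,\ldots,y^{b-1}$. The expansions exist because $bE\geq\nu$. Also $|\Dc_C|^E=|\Dc|^E\le p^{\nu+E}\le\qsf^{1+\delta}$.

Suppose $\nu<E/\delta$, so that $p$ is large when $\qsf$ is large. Let $b=\lceil p^{1/E}\rceil$ and $x=b \bmod p$. Let $\Dc$ consist of the elements whose coordinates in a fixed $\mathbb F_p$-basis lie in $[0:b-1]$. Writing each coordinate in base $b$ gives the expansions. Finally, $|\Dc_C|^E\le(2Cb)^{\nu E}\le((4C)^Ep)^\nu\le\qsf^{1+\delta}$ as soon as $p^\delta\ge(4C)^E$.
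\end{proof}

Set $z_i=x^{B^i}$ for $i\in[0:J]$. Let $\ev:\Fq[Y_0,\ldots,Y_J]\to\Fq$ be evaluation at $(z_0,\ldots,z_J)$. By writing the exponents $e$ of Lemma~\ref{lem:digits} in base $B$, we can fix for each $a\in\Fq$ a polynomial $\lift(a)$ with coefficients in $\Dc$, degree less than $B$ in each variable, and $\ev(\lift(a))=a$. When $\Dc$ is a subgroup we choose $\lift$ to be $\mathbb F_p$-linear.

Let $\Uc_t$ be the set of polynomials with coefficients in $\Dc_t$ and degree less than $B+\tau$ in each variable. By~\eqref{eq:B},
\begin{align}
|\Uc_C|=|\Dc_C|^{(B+\tau)^{J+1}}\le\qsf^{1+\epsilon}.
\label{eq:U}
\end{align}
Let $\Nc=\{U\in\Uc_{\tau+1}:\ev(U)=0\}$. The map $(U,a)\mapsto U+\lift(a)$ from $\Nc\times\Fq$ to $\Uc_C$ is injective, since $\ev$ recovers $a$. Hence
\begin{align}
|\Nc|\le\qsf^{\epsilon}.
\label{eq:N}
\end{align}

\subsection{Placement Phase}

For a library symbol $w$, write $\lift(w)=\sum_{t=0}^{n-1}Y_0^tW_t$, where every exponent of $Y_0$ in $W_t$ is a multiple of $n$. Define
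\[
w(z)=\sum_{t=0}^{n-1}\ev(W_t)\,z^t\in\Fq[z].
\]
Then $w(z_0)=w$. For $i\in[J]$ we have $w(z_i)=\ev(\sum_tY_i^tW_t)$. The polynomial $\sum_tY_i^tW_t$ has coefficients in $\Dc_n\subseteq\Dc_C$, and its monomials belong to a fixed set of size at most $(B/n)(B+\tau)^J$. By~\eqref{eq:U}, the map $w\mapsto w(z_i)$ therefore takes at most $\qsf^{(1+\epsilon)/n}$ values.

Applying this to each symbol gives a curve $\wv(z)$ with $\wv(z_0)=\wv$. The \emph{share} of virtual user $i$ is $\wv(z_i)$. The $m$ shares of one user can be encoded without loss in $\lceil(1+\epsilon)m\Fsf/n\rceil$ symbols. The user stores up to $\Msf$ of these symbols. The remaining ones, at most $\epsilon\Fsf+2$, are sent at the start of the delivery phase.

When $\Dc$ is a subgroup, the shares are $\mathbb F_p$-linear in $\wv$ and the encoding can be chosen $\mathbb F_p$-linear. The placement is then additive.

\subsection{Delivery Phase}

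There are $\lceil\Lsf/m\rceil$ rounds. In each round, virtual user $i$ is assigned one polynomial $P_i$ from the demand of its owner, or $P_i=0$ if none is left. The server expands
\[
G_i(z)=P_i(\wv(z))=\sum_{s=0}^{\tau-1}G_{i,s}z^s .
\]
Virtual user $i$ wants $G_i(z_0)$. From its share it can compute $G_l(z_i)=P_l(\wv(z_i))$ for every $l\in[J]$.

Let $\sigma_l$ be the automorphism of $\Fq[Y_0,\ldots,Y_J]$ that swaps $Y_0$ and $Y_l$. The server sends
\begin{align}
X_s&=\sum_{l\in[J]}\sigma_l\big(\lift(G_{l,s})\big), && s\in[0:\tau-1],\\
X'_i&=\sum_{s=0}^{\tau-1}Y_i^sX_s-\sigma_i\big(\lift(G_i(z_0))\big)-\sum_{l\ne i}\sigma_l\big(\lift(G_l(z_i))\big), && i\in[J].
\label{eq:correction}
\end{align}
In~\eqref{eq:correction}, virtual user $i$ knows every term except $\sigma_i(\lift(G_i(z_0)))$. It solves for this term and applies $\sigma_i$ and then $\ev$. This yields $P_i(\wv)$ without error.

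It remains to count the transmissions. Each $X_s$ lies in $\Uc_C$. Since $Y_i=\sigma_i(Y_0)$, and $Y_i=\sigma_l(Y_i)$ for $l\ne i$,
\begin{align*}
X'_i={}&\sigma_i\Big(\sum_sY_0^s\lift(G_{i,s})-\lift(G_i(z_0))\Big)\\
&+\sum_{l\ne i}\sigma_l\Big(\sum_sY_i^s\lift(G_{l,s})-\lift(G_l(z_i))\Big).
\end{align*}
Each polynomial in large parentheses lies in $\Uc_{\tau+1}$ and evaluates to zero, so it lies in $\Nc$. By~\eqref{eq:N}, $X'_i$ belongs to the fixed set $\sum_l\sigma_l(\Nc)$ of size at most $\qsf^{J\epsilon}$. Encoding all rounds jointly gives
\[
\Rsf\le\lceil\Lsf/m\rceil\big(\tau(1+\epsilon)+J^2\epsilon\big)+1+\Ksf(\epsilon\Fsf+2).
\]
The threshold on $\qsf$ does not depend on $\Fsf$. Letting $\Fsf\to\infty$ and then $\epsilon\to0$ gives the normalized load $\tau\lambda/m$. Taking $\nu\ge E/\delta$ shows that it is approached by additive placements.

Finally, $(m,n)=(1,r+1)$ gives $(\dsf r+1)\lambda$. Letting $m/n$ increase to $\mu$ and using $\tau\le\dsf n$ gives $\dsf\lambda/\mu$.

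\section{Proof of Theorem~\ref{thm:conv}}
\label{app:conv}

Let $Q=\qsf^{\Fsf}$. Below, $o(1)$ tends to zero as $\Fsf\to\infty$, uniformly in $\qsf$ and in the scheme. In particular, $\qsf$ and all positive constants are $Q^{o(1)}$.

We first refine the caches, which cannot harm decoding. In setting (Q), split each fiber of $\phi_k$ into as few parts of size at most $\qsf^{\Fsf-\Msf}$ as possible, and tell the user which part contains $\wv$. In setting (A), replace $\phi_k$ by the quotient map modulo a subgroup of $\ker\phi_k$ of order $\qsf^{\Fsf-\Msf}$. From now on,
\begin{align}
\text{$\phi_k$ takes at most $2\qsf^{\Msf}$ values, and its fibers have size at most $\qsf^{\Fsf-\Msf}$.}
\label{eq:regular}
\end{align}

We repeatedly use the following fact. If $P$ is uniform on $\Pc_{\dsf}$ and $\Lambda$ is a nonzero $\Fq$-linear functional on $\Pc_{\dsf}$, then $\E\,\chi(\Lambda(P))=0$.

\subsection{A correlation bound}

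Let $\Gamma$ be a finite set with $|\Gamma|\le N$, and let $\pi:\Gamma\to\Fq^{\Fsf}$. Let $T_1,\ldots,T_{\dsf}$ be maps on $\Gamma$, each taking at most $V$ values. Suppose that, for each $h$, the fibers of the pair $(T_h,\pi)$ have size at most $\Delta$, where $\Delta\geq1$. Fix $b:\Gamma\to\mathbb C$ with $|b|\le1$, and define
\[
\corr(P)=\frac1N\max_{\varphi_1,\ldots,\varphi_{\dsf}}\Big|\sum_{\omega\in\Gamma}b(\omega)\,\chi\big(P(\pi(\omega))\big)\prod_{h\in[\dsf]}\varphi_h(T_h(\omega))\Big| .
\]
The maximum is over complex functions with $|\varphi_h|\le1$, which may depend on $P$. The next lemma is proved in Appendix~\ref{app:corr}.

\begin{lem}
\label{lem:corr}
Let $P$ be uniform on $\Pc_{\dsf}$ and suppose $S:=N/(V\Delta)\ge1$.
\begin{enumerate}
\item If $\dsf=2$, then $\E\corr(P)\le6\,(2V)^{1/(2\ell)}\,\qsf^{\ell/2}\,S^{-1/2}$ for every integer $\ell\ge1$.
\item If $\Gamma$ is an abelian group of order $N$ and $\pi,T_1,\ldots,T_{\dsf}$ are homomorphisms, then $\E\corr(P)\le(\qsf^{\dsf}/S)^{2^{-\dsf}}$.
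\end{enumerate}
\hfill$\square$
\end{lem}

\subsection{From correlation to load}

A \emph{test} consists of the following objects. They may depend on the placement but not on the demands.
\begin{itemize}
\item An integer $j\ge1$ and a set $\Wc\subseteq\Fq^{\Fsf}$ with $|\Wc|\ge2^{-\Ksf-1}Q$. In setting (A) we require $\Wc=\Fq^{\Fsf}$.
\item Pairwise disjoint, possibly empty, \emph{groups} $\Gc_{i,h}\subseteq[\Ksf]$ for $i\in[j]$ and $h\in[\dsf]$.
\item Distinct \emph{link users} $k_1,\ldots,k_{j-1}$ outside the groups.
\end{itemize}
Let $u$ be the total number of group users and link users. Define
\begin{align*}
\Gamma&=\big\{\omega=(\wv_1,\ldots,\wv_j)\in\Wc^j:\ \phi_{k_i}(\wv_i)=\phi_{k_i}(\wv_{i+1})\text{ for all }i\in[j-1]\big\},\\
T_h(\omega)&=\big(\phi_k(\wv_i):\ i\in[j],\ k\in\Gc_{i,h}\big),\qquad N=Q\,\qsf^{(j-1)(\Fsf-\Msf)}.
\end{align*}
By~\eqref{eq:regular}, $|\Gamma|\le N$. In setting (A), $\Gamma$ is a group of order exactly $N$, and the maps $T_h$ and $\omega\mapsto\wv_i$ are homomorphisms.

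\begin{lem}
\label{lem:test}
Fix a constant $s\in(0,1-\mu]$ and consider a test. Suppose that each $T_h$ takes at most $V$ values on $\Gamma$, and that all fibers of all maps $\omega\mapsto(T_h(\omega),\wv_i)$ have size at most $\Delta$, where $\Delta\geq1$. If $N/(V\Delta)\ge Q^{s-o(1)}$, then
\[
j\Rsf/\Fsf\ge\min\{u\lambda,\ cs\}-o(1).
\]
\end{lem}

\begin{proof}
For given demands let $\Ac_x=\{\wv\in\Wc:\psi(\fv,\wv)=x\}$. We bound $\max_x|\Gamma\cap\Ac_x^j|$ from both sides.

{\it Lower bound.} Some $x$ has $|\Ac_x|\ge2^{-\Ksf-1}Q\qsf^{-\Rsf}$. Draw $\wv_1$ uniformly from $\Ac_x$. Then draw each $\wv_{i+1}$ uniformly among the elements of $\Ac_x$ that have the same value of $\phi_{k_i}$ as $\wv_i$. Every $\wv_i$ is uniform on $\Ac_x$, so
\[
H(\wv_{i+1}\mid\wv_1,\ldots,\wv_i)=\log|\Ac_x|-H(\phi_{k_i}(\wv_i))\ge\log\frac{|\Ac_x|}{2\qsf^{\Msf}}.
\]
The chain lies in $\Gamma\cap\Ac_x^j$. Comparing its entropy with the size of this set gives the count of~\cite{KT}:
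\begin{align}
|\Gamma\cap\Ac_x^j|\ge\frac{|\Ac_x|^j}{(2\qsf^{\Msf})^{j-1}}\ge N\qsf^{-j\Rsf}Q^{-o(1)}.
\label{eq:lower}
\end{align}
Such an $x$ exists for every $\fv$.

{\it Upper bound.} Let all $\Ksf\Lsf$ demanded polynomials be independent and uniform on $\Pc_{\dsf}$. For each $(\fv,x)$, the decoders give functions $\xi_k$ with $\fv_k(\wv)=\xi_k(\phi_k(\wv))$ on $\Ac_x$. Define
\[
\mathbf e_k(\omega)=
\begin{cases}
\fv_k(\wv_i)-\xi_k(\phi_k(\wv_i)), & \text{if } k\in\Gc_{i,h},\\
\fv_k(\wv_i)-\fv_k(\wv_{i+1}), & \text{if } k=k_i.
\end{cases}
\]
All $u$ of these vectors vanish on $\Gamma\cap\Ac_x^j$. By orthogonality of characters,
\begin{align}
|\Gamma\cap\Ac_x^j|\le\qsf^{-u\Lsf}\sum_{\av}|\Sigma_{\av}|,\qquad \Sigma_{\av}=\sum_{\omega\in\Gamma}\chi\Big(\sum_k\av_k^{\rm T}\mathbf e_k(\omega)\Big),
\label{eq:fourier}
\end{align}
where $\av=(\av_k)$ ranges over $(\Fq^{\Lsf})^u$. For $\av=\mathbf0$ we have $|\Sigma_{\av}|\le N$. For $\av\neq\mathbf 0$ there are two cases.

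First, suppose $\av_k\ne\mathbf0$ for some group user $k\in\Gc_{i,h}$. Condition on the demands of all other users. The polynomial $P=\av_k^{\rm T}\fv_k$ is uniform on $\Pc_{\dsf}$. Collect the terms involving the other demanded polynomials into $b(\omega)$, which does not depend on $P$ or $x$. The terms involving decoders form a product of functions of $T_1(\omega),\ldots,T_{\dsf}(\omega)$, each of modulus one. Hence $|\Sigma_{\av}|\le N\corr(P)$ for every $x$, with $\pi(\omega)=\wv_i$.

For large $\Fsf$ we have $S\ge1$, and so $V\le N\le Q^j$. In setting (Q) apply the first part of Lemma~\ref{lem:corr} with $\ell=\lceil\sqrt{\Fsf}\rceil$. In setting (A) apply the second part. Both give
\begin{align}
\E\max_x|\Sigma_{\av}|\le NQ^{-cs+o(1)}.
\label{eq:bias}
\end{align}

Second, suppose $\av_k=\mathbf0$ for all group users and $\av_{k_i}\ne\mathbf0$ for some $i$. Then no decoder appears in $\Sigma_{\av}$, so $\Sigma_{\av}$ does not depend on $x$. Expand $|\Sigma_{\av}|^2$ and average over $P=\av_{k_i}^{\rm T}\fv_{k_i}$. Since $\Pc_{\dsf}$ contains the linear forms, a pair $(\omega,\omega')$ can contribute only if $\wv_i-\wv_{i+1}=\wv'_i-\wv'_{i+1}$. Given $\omega$, this determines $\wv'_{i+1}$ from $\wv'_i$, so by~\eqref{eq:regular} there are at most $N\qsf^{\Msf-\Fsf}$ choices of $\omega'$. Thus $\E|\Sigma_{\av}|\le NQ^{-(1-\mu)/2}$. Since $cs\le(1-\mu)/2$, the bound~\eqref{eq:bias} holds again.

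By~\eqref{eq:fourier} and~\eqref{eq:bias},
\[
\E\max_x|\Gamma\cap\Ac_x^j|\le N\big(\qsf^{-u\Lsf}+Q^{-cs+o(1)}\big).
\]
Comparing this with~\eqref{eq:lower} and taking logarithms to base $Q$ proves the lemma.
\end{proof}

\subsection{Proof of~\eqref{eq:conv1}}

Take $j=1$ and $\Wc=\Fq^{\Fsf}$. Distribute $u=\min\{\Ksf,\dsf g\}$ users among $\dsf$ groups of size at most $g$. Then $N=Q$, and we may take $V=(2\qsf^{\Msf})^g$ and $\Delta=1$. Lemma~\ref{lem:test} with $s=1-g\mu$ gives~\eqref{eq:conv1}.

\subsection{Proof of~\eqref{eq:conv2}}

Put
\[
\beta=\mu(1-j(1-\theta))=1+(j-1)(1-\mu)-jr\mu,\qquad \gamma=\frac{\beta}{2j}.
\]
Then $0<\beta\le\mu\theta=1-r\mu\le1-\mu$. For each set $\Sc$ of $r+1$ users, let $\Wc_{\Sc}$ be the union of those fibers of $(\phi_k)_{k\in\Sc}$ that have more than $Q^\gamma$ elements. In setting (A) all nonempty fibers have the same size, so $\Wc_{\Sc}$ is either empty or all of $\Fq^{\Fsf}$. The tests below are therefore valid in both settings.

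{\it Case 1: $|\Wc_{\Sc}|\ge2^{-\Ksf-1}Q$ for some $\Sc$.}
Use a test with a single library and $\Wc=\Wc_{\Sc}$. Let $\Gc_{1,1}=\Sc$, and give each of the other $\dsf-1$ groups $r$ users. This is possible because $\Ksf\ge\dsf r+1$. On $\Wc$ the map $T_1$ takes at most $Q^{1-\gamma}$ values. The other maps $T_h$ take at most $(2\qsf^{\Msf})^r\le Q^{1-\gamma+o(1)}$ values. Lemma~\ref{lem:test} with $\Delta=1$ and $s=\gamma$ gives
\[
\Rsf/\Fsf\ge\min\{(\dsf r+1)\lambda,\ c\gamma\}-o(1).
\]

{\it Case 2: $|\Wc_{\Sc}|<2^{-\Ksf-1}Q$ for every $\Sc$.}
Let $\Wc$ be the complement of $\bigcup_{\Sc}\Wc_{\Sc}$, so that $|\Wc|\ge Q/2$. Use a test with $j$ libraries and groups of size $r$. It involves $u=j(\dsf r+1)-1\le\Ksf$ users, and we may take $V=(2\qsf^{\Msf})^{jr}$.

Suppose $T_h(\omega)$ and $\wv_i$ are given. Then $\phi_k(\wv_{i+1})$ is known for the $r+1$ users in $\Gc_{i+1,h}\cup\{k_i\}$. Since $\wv_{i+1}\in\Wc$, at most $Q^\gamma$ choices of $\wv_{i+1}$ remain. Continuing along the chain in both directions shows that we may take $\Delta=Q^{(j-1)\gamma}$. Therefore
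\[
\frac{N}{V\Delta}\geq Q^{\beta-(j-1)\gamma-o(1)}\ge Q^{\beta/2-o(1)}.
\]
Lemma~\ref{lem:test} with $s=\beta/2$, divided by $j$, gives
\[
\Rsf/\Fsf\ge\min\{(\dsf r+1-1/j)\lambda,\ c\gamma\}-o(1).
\]
This last bound holds in both cases, which proves~\eqref{eq:conv2}.

\section{Proof of Lemma~\ref{lem:corr}}
\label{app:corr}

\subsection{Quadratic polynomials and arbitrary maps}

Since $S\geq1$, we have $D:=\lceil N/V\rceil\le2N/V$. Split the fibers of $T_1$ and $T_2$ into as few parts of size at most $D$ as possible. This does not decrease $\corr(P)$ and preserves the bound $\Delta$. Each map now takes at most $2V$ values.

Regard $\Gamma$ as the edge set of a bipartite multigraph, in which $\omega$ joins the left vertex $T_1(\omega)$ to the right vertex $T_2(\omega)$ and carries the label $\pi(\omega)$. Each vertex meets at most $D$ edges, and at most $\Delta$ edges with any given label. Define
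\[
\mathbf H(t_1,t_2)=\sum_{\omega:\ T_1(\omega)=t_1,\ T_2(\omega)=t_2}b(\omega)\,\chi\big(P(\pi(\omega))\big).
\]
Then $N\corr(P)\le2V\|\mathbf H\|$ and $\|\mathbf H\|^{2\ell}\le{\rm tr}\big((\mathbf H\mathbf H^*)^\ell\big)$.

The trace is a sum over the closed walks of length $2\ell$ that start on the left. A walk with labels $\vv_1,\ldots,\vv_{2\ell}$ contributes $\chi(\sum_t(-1)^{t-1}P(\vv_t))$ times a factor of modulus at most one that does not depend on $P$. Its expectation is zero unless the alternating sum vanishes for every $P\in\Pc_2$. Taking $P$ to be each monomial of degree two, this requires
\begin{align}
\sum_{t=1}^{2\ell}(-1)^{t-1}\vv_t\vv_t^{\rm T}=\mathbf0.
\label{eq:isotropic}
\end{align}

Let $\mathbf V=[\vv_1,\ldots,\vv_{2\ell}]$, and let $\mathbf J$ be the invertible diagonal matrix with entries $(-1)^{t-1}$. Equation~\eqref{eq:isotropic} says $(\mathbf V\mathbf J)\mathbf V^{\rm T}=\mathbf0$. By Sylvester's rank inequality, which holds in every characteristic, ${\rm rank}(\mathbf V)\le\ell$. Hence at least $\ell$ of the labels lie in the span of the earlier ones.

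We count such walks. There are at most $2V$ starting vertices, and at most $4^\ell$ ways to mark $\ell$ steps whose labels lie in the span of the earlier ones. A marked step has at most $\qsf^\ell$ possible labels, and so at most $\qsf^\ell\Delta$ possible edges. An unmarked step has at most $D$ possible edges. Thus
\[
\E\|\mathbf H\|^{2\ell}\le2V\,4^\ell\,(\qsf^\ell\Delta D)^\ell .
\]
By Jensen's inequality and $D\le 2N/V$,
\[
\E\corr(P)\le\frac{2V}{N}\,(2V)^{1/(2\ell)}\,2\sqrt{\frac{2\qsf^\ell\Delta N}{V}}\le6\,(2V)^{1/(2\ell)}\,\qsf^{\ell/2}\,S^{-1/2}.
\]

\subsection{Any degree and homomorphisms}

Let $\Gamma_h=\ker T_h$ and $\Phi(\omega)=b(\omega)\chi(P(\pi(\omega)))$. For a function $\Psi$ on $\Gamma$, write $\partial_\alpha\Psi(\omega)=\Psi(\omega+\alpha)\overline{\Psi(\omega)}$. Below, $\omega$ is uniform on $\Gamma$ and $\alpha_h$ is uniform on $\Gamma_h$, all independently.

The function $\varphi_h\circ T_h$ is invariant under translation by $\Gamma_h$. The Cauchy--Schwarz inequality therefore gives, for any $\Psi$,
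\[
\big|\E_\omega\Psi(\omega)\varphi_h(T_h(\omega))\big|^2\le\E_\omega\big|\E_{\alpha_h}\Psi(\omega+\alpha_h)\big|^2=\E_{\alpha_h,\omega}\,\partial_{\alpha_h}\Psi(\omega).
\]
The operator $\partial_\alpha$ respects products. It also maps a function of $T_{h'}$ with modulus at most one to another such function. We can thus remove $\varphi_1,\ldots,\varphi_{\dsf}$ one at a time, using Jensen's inequality between the steps. This gives
\[
\corr(P)^{2^{\dsf}}\le\E_{\alpha_1,\ldots,\alpha_{\dsf},\omega}\ \partial_{\alpha_1}\cdots\partial_{\alpha_{\dsf}}\Phi(\omega).
\]

Let $\vv_h=\pi(\alpha_h)$. The term on the right is $\chi(\Lambda(P))$ times a factor of modulus at most one that does not depend on $P$. Here $\Lambda(P)$ is the $\dsf$-fold finite difference of $P$ at $\pi(\omega)$ in the directions $\vv_1,\ldots,\vv_{\dsf}$. If these vectors are linearly independent over $\Fq$, choose linear forms $y_h$ with $y_h(\vv_h)=1$ and $y_h(\vv_{h'})=0$ for $h'\ne h$. Then $\Lambda(y_1\cdots y_{\dsf})=1$, so the term has expectation zero over $P$.

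Each $\vv_h$ is uniform on $\pi(\Gamma_h)$, and $|\pi(\Gamma_h)|\ge|\Gamma_h|/\Delta\ge S$. It lies in the span of the earlier vectors with probability at most $\qsf^{h-1}/S$. Hence
\[
\E\big[\corr(P)^{2^{\dsf}}\big]\le\sum_{h\in[\dsf]}\frac{\qsf^{h-1}}{S}\le\frac{\qsf^{\dsf}}{S},
\]
and Jensen's inequality completes the proof.

\section{Proof of Theorem~\ref{thm:opt}}
\label{app:opt}

{\it Item 1.} Here $r=n-1$ and $\theta=1$. Let $\tau=\dsf(n-1)+1$ and fix $j\ge2$. If $\Ksf\ge j\tau-1$ and $\lambda\le c/(2jn\tau)$, then Theorem~\ref{thm:ach} and~\eqref{eq:conv2} give $\tau-1/j\le\rho/\lambda\le\tau$. Since $j$ is arbitrary, the limit is $\tau$.

{\it Item 2.} For $\lambda\le c(1-r\mu)/(\dsf r)$, Theorem~\ref{thm:ach} and~\eqref{eq:conv1} with $g=r$ give~\eqref{eq:within one}. Now let $\Ksf\geq 2\dsf r+1$. If $\theta\le1/2$, then $(m,n)=(2,2r+1)$ is allowed in~\eqref{eq:ach}, so $\rho_{\rm ach}\le(\dsf r+1/2)\lambda$. If $\theta>1/2$, then~\eqref{eq:conv2} with $j=2$ gives $\rho\ge(\dsf r+1/2)\lambda$, provided also $\lambda\le c\mu(2\theta-1)/(4\dsf r+2)$. In either case $\rho_{\rm ach}-\rho\le\lambda/2$.

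{\it Item 3.} Let $\eta=\dsf\lambda/(c\mu)$, which tends to zero, and let $g=\lfloor(1-\eta)/\mu\rfloor$. Eventually $g\in[r]$, and $g\mu\to1$. Since $c(1-g\mu)\ge c\eta\ge\dsf g\lambda$, the bound~\eqref{eq:conv1} gives $\rho\ge\lambda\min\{\Ksf,\dsf g\}$. Theorem~\ref{thm:ach} gives $\rho\le\lambda\min\{\Ksf,\dsf/\mu\}$.

{\it Item 4.} A scheme for degree $\dsf\ge2$ serves all quadratic demands, so the bounds of setting (Q) apply to it. Take $g=\lceil r/2\rceil$. Then $g\mu\le(r+1)\mu/2<(1+\mu)/2$, and~\eqref{eq:conv1} gives
\[
\rho^\star\ge\min\{\Ksf\lambda,\ 2g\lambda,\ (1-\mu)/4\}.
\]
On the other hand, $\rho_{\rm ach}\le\min\{\Ksf\lambda,\ (2\dsf g+1)\lambda,\ 1-\mu\}$. Comparing the terms one by one gives the factor $\max\{4,\dsf+1/2\}$.

\begin{thebibliography}{99}

\bibitem{MAN} M.~A. Maddah-Ali and U.~Niesen, ``Fundamental limits of caching,'' \emph{IEEE Trans. Inf. Theory}, vol.~60, no.~5, 2014.

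\bibitem{YMA2} Q.~Yu, M.~A. Maddah-Ali, and A.~S. Avestimehr, ``Characterizing the rate-memory tradeoff in cache networks within a factor of 2,'' \emph{IEEE Trans. Inf. Theory}, vol.~65, no.~1, 2019.

\bibitem{scalar} K.~Wan, H.~Sun, M.~Ji, D.~Tuninetti, and G.~Caire, ``On optimal load-memory tradeoff of cache-aided scalar linear function retrieval,'' arXiv:2001.03577, 2020.

\bibitem{general} K.~Wan, H.~Sun, M.~Ji, D.~Tuninetti, and G.~Caire, ``Cache-aided general linear function retrieval,'' arXiv:2012.14394, 2020.

\bibitem{matrix} K.~Wan, H.~Sun, M.~Ji, D.~Tuninetti, and G.~Caire, ``Cache-aided matrix multiplication retrieval,'' arXiv:2007.00856, 2020.

\bibitem{YJ} Y.~Yao and S.~A. Jafar, ``On the generic capacity of $K$-user symmetric linear computation broadcast,'' arXiv:2209.07602, 2022.

\bibitem{Malak} D.~Malak, Vijith Kumar K.~P., and M.~R. Deylam Salehi, ``Graph-theoretic bounds for non-linear function computation broadcast,'' arXiv:2610.08202, 2026.

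\bibitem{BGW} M.~Ben-Or, S.~Goldwasser, and A.~Wigderson, ``Completeness theorems for non-cryptographic fault-tolerant distributed computation,'' in \emph{Proc. STOC}, 1988.

\bibitem{LCC} Q.~Yu, S.~Li, N.~Raviv, S.~M.~M. Kalan, M.~Soltanolkotabi, and A.~S. Avestimehr, ``Lagrange coded computing: Optimal design for resiliency, security, and privacy,'' in \emph{Proc. AISTATS}, 2019.

\bibitem{CJ} V.~R. Cadambe and S.~A. Jafar, ``Interference alignment and degrees of freedom of the $K$-user interference channel,'' \emph{IEEE Trans. Inf. Theory}, vol.~54, no.~8, 2008.

\bibitem{real} A.~S. Motahari, S.~Oveis-Gharan, M.~A. Maddah-Ali, and A.~K. Khandani, ``Real interference alignment: Exploiting the potential of single antenna systems,'' \emph{IEEE Trans. Inf. Theory}, vol.~60, no.~8, 2014.

\bibitem{Sun} H.~Sun, ``Capacity of generic symmetric distributed linear computation: The geometry of relations,'' arXiv:2611.09636, 2026.

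\bibitem{SA} I.~Shomorony and A.~S. Avestimehr, ``Degrees of freedom of two-hop wireless networks: Everyone gets the entire cake,'' \emph{IEEE Trans. Inf. Theory}, vol.~60, no.~5, 2014.

\bibitem{BNS} L.~Babai, N.~Nisan, and M.~Szegedy, ``Multiparty protocols, pseudorandom generators for logspace, and time-space trade-offs,'' \emph{J. Comput. Syst. Sci.}, vol.~45, no.~2, 1992.

\bibitem{KT} N.~H. Katz and T.~Tao, ``Bounds on arithmetic projections, and applications to the Kakeya conjecture,'' \emph{Math. Res. Lett.}, vol.~6, 1999.

\bibitem{KPI} O.~Korten, T.~Pitassi, and R.~Impagliazzo, ``Stronger cell probe lower bounds via local PRGs,'' in \emph{Proc. FOCS}, 2025.

\bibitem{GLY} V.~Guruswami, X.~Lyu, and W.~Yuan, ``Cell-probe lower bounds via semi-random CSP refutation: Simplified and the odd-locality case,'' arXiv:2507.22265, 2025.

\bibitem{BIW} O.~Barkol, Y.~Ishai, and E.~Weinreb, ``On $d$-multiplicative secret sharing,'' \emph{J. Cryptology}, vol.~23, no.~4, 2010.

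\end{thebibliography}

\end{document}
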